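# Exact minimax risks in supersmooth deconvolution with weighted noise

Claude

*Autonomous unpublished manuscript*

*2020 Mathematics Subject Classification.* 62G05, 62G20.

*Key words and phrases.* Deconvolution, minimax estimation, weighted noise, outer function, uncertainty principle.

**Abstract.** We estimate the solution of a convolution equation observed in stationary Gaussian noise multiplied by a weight $\epsilon h$, $h\in L_2(\mathbb R)$. The Fourier transforms of the solution and the kernel decay roughly as $\exp(-|\omega|^\beta)$ and $\exp(-|\omega|^\gamma)$, with $\gamma=0$ for kernels of finite smoothness. For $\beta>\gamma$, Ermakov stated that the projection estimator is asymptotically minimax and that the risk depends on $h$ only through $\|h\|$. We show that this is false in general. Under regular variation assumptions we find the exact asymptotics for sufficiently regular weights that decay no faster than $\exp(-|t|^p)$, where $p(\beta-1)<\beta-\gamma$. Ermakov's formula then holds for $\gamma<1$. For $\gamma\ge1$, $\|h\|^2$ must be replaced by a prediction error, and for $\gamma>1$ the risk has smaller order than that of any convolution estimator. For $\gamma\ne1$ the bound on $p$ cannot be raised. If $h$ decays as $\exp(-|t|^p)$ with $1/p+1/\beta<1$, the minimax risk is zero. For $\beta=\gamma$ we find the exact constant when $\gamma<1$, and the exact order for regular weights with power tails when $\gamma>1$.

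## 1 Introduction and main results

### 1.1 Introduction

Consider the equation
$$(a*x)(t)=\int a(t-t')x(t')\,dt'=f(t),\qquad t\in\mathbb R,$$
with a known kernel $a$. We wish to recover the real function $x$ from
$$y(t)=f(t)+\epsilon h(t)\zeta(t).\tag{1.1}$$
Here $h\in L_2(\mathbb R)$ is a known weight and $\zeta$ is a real centered stationary Gaussian process with spectral density $R$. Generalized processes, such as white noise, are allowed.

Ermakov studied this model for solutions of finite smoothness in [6] and for supersmooth solutions in [7]. We quote the preprint version of [7] throughout. Its Theorem 1 concerns solutions smoother than the kernel. It asserts that the projection estimator is asymptotically minimax, with a risk proportional to $\|h\|^2$. We know of no later work on this assertion.

For homogeneous white noise, the exact theory on ellipsoids is due to Pinsker [15]. Analytic signals are treated in [11], and exponentially ill-posed problems with analytic solutions in [4]. In density deconvolution, [3] gives sharp results when the kernel is the smoother of the two, and [12] gives upper bounds for all exponents. Rates over Besov balls in spatially inhomogeneous problems are found in [14]. Pinsker's theorem is extended to spatially confined Sobolev classes on $\mathbb R^d$ in [1].

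Two effects are missing from [7]. First, the weight makes the noise at nearby frequencies correlated. The data above the cut-off are almost pure noise, so they can be used to predict and remove noise below it. This matters when $\gamma\ge1$, because the risk then comes from a band of width about one, or less, next to the cut-off. Second, a very smooth signal cannot decay arbitrarily fast. If $h$ has light tails, it becomes possible to separate signal from noise.

Theorem 1 gives the exact risk when $\beta>\gamma$ and the weight is regular and not too light-tailed. Theorem 2 shows what goes wrong beyond the tail condition. Theorem 3 concerns the case $\beta=\gamma$, which [7] leaves out.

The tools are classical: Kolmogorov–Krein prediction theory [5], the van Trees inequality [10, 17], Pinsker's prior [15], and the test functions of Gelfand and Shilov [9]. The boundary $1/p+1/\beta=1$ is that of Morgan's uncertainty principle [13].

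Capital letters denote Fourier transforms, $Z(\omega)=\int e^{2\pi i\omega t}z(t)\,dt$, and the spectrum of $z$ is the support of $Z$. We write $\|\cdot\|$ for the $L_2$-norm, $\mathcal H^s$ for the $L_2$-Sobolev space, and $k_W(t)=Wk(Wt)$. The signs $\sim$ and $\asymp$ mean that the ratio tends to one, or stays between two positive constants. The letters $c,C$ denote positive constants.

The kernel satisfies A0 and one of A1, A2.

**A0.** $A$ is even, continuous, bounded and positive.

**A1.** $A$ is regularly varying at infinity and $\int A^{-2}R\,d\omega=\infty$. In this case we put $\gamma=0$.

**A2.** For large $\omega$, the function $\kappa=-A'/A$ is continuous, positive and regularly varying with index $\gamma-1$, where $\gamma>0$.

The spectral density satisfies the following condition.

**R.** $R$ is even, continuous, bounded, positive and regularly varying with index $-\alpha\le0$.

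### 1.2 Main results. Minimax estimation

Put
$$Q=\{x:\|BX\|\le1\},\qquad \rho_\epsilon=\inf_{x^*}\sup_{x\in Q}E\|x^*-x\|^2,$$
where the infimum is over all estimators.

**B.** $B$ is even, continuous and positive. For large $\omega$, the function $\lambda=B'/B$ is continuous, positive and regularly varying with index $\beta-1$, where $\beta>0$.

We use three conditions on the weight.

**H1.** $h>0$ and $h\in\mathcal H^s$ for some $s>\max(\alpha,1)/2$.

**H2**$(p)$**.** $h(t)\ge c\exp(-C|t|^p)$.

**H3**$(p)$**.** We have $0<p<1$ and
$$|\ln h(t)-\ln h(t')|\le C(1+|t-t'|^p).$$
For some integer $n>\alpha/2$, the derivatives of $\ln h$ of orders $1,\dots,n+1$ are bounded. Also $h\in L_{p_0}$ for some $p_0\in[1,2)$.

Conditions A0, R, B, H1 and one of A1, A2 are assumed throughout. When $\zeta$ has finite variance, H1 follows from the assumptions on $h$ in [7]. Conditions H2 and H3 are additional. Conditions A2 and B are differentiated forms of those in [7], and so are somewhat stronger.

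The tail condition is
$$p(\beta-1)<\beta-\gamma.\tag{1.2}$$
At $p=0$ this is the condition $\beta>\gamma$ of [7].

Let $\omega_\epsilon$ be the largest root of $\epsilon B(\omega)=A(\omega)$, and put
$$\Psi(\Omega)=2\|h\|^2\int_0^\Omega A^{-2}(\omega)R(\omega)\,d\omega .$$
The minimax risk asserted in [7] is equivalent to $\epsilon^2\Psi(\omega_\epsilon)$; see Section 2.5.

Under H3$(p)$, let $\Gamma$ be the outer function in the upper half-plane with $|\Gamma(t)|=h(t)$ on $\mathbb R$ (see [8]). By the Paley–Wiener theorem, $\Gamma(t)=\int_0^\infty g(v)e^{2\pi ivt}dv$ with $\|g\|=\|h\|$. Define
$$\sigma^2(u)=\int_0^u|g(v)|^2dv,\qquad \Phi(\Omega)=2\int_0^\Omega A^{-2}(\omega)R(\omega)\,\sigma^2(\Omega-\omega)\,d\omega .$$
Thus $\sigma^2(u)$ is the error of prediction at distance $u$ for a stationary process with spectral density $h^2$. We also need
$$N(r)=\int|\Gamma(t+ir)|^2dt=\int\exp\Big\{\frac2\pi\int\frac{r\ln h(t')\,dt'}{r^2+(t-t')^2}\Big\}dt=\int_0^\infty e^{-4\pi rv}|g(v)|^2dv .$$
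This function decreases strictly from $\|h\|^2$ to $0$.

We now define the estimator for $\gamma\ge1$. By (1.2), we can choose $\theta\in(p,1)$, $d<1-\gamma$ and $\nu_1$ such that
$$-\frac{d\,p\,\theta}{\theta-p}<\nu_1<\beta-1+d.\tag{1.3}$$
Indeed, for $\theta=1$ and $d=1-\gamma$, the inequality between the outer terms is (1.2). Fix a probability density $k$ with spectrum in $[-1,1]$ and $k(t)\le C\exp(-|t|^\theta)$; such densities exist [9, Ch. IV]. Put
$$\delta=\omega_\epsilon^d,\qquad \tau=\exp(-\omega_\epsilon^{\nu_1}),\qquad \chi=k_\delta*\mathbf 1_{\{h>\tau\}},\qquad \Gamma_u(t)=\int_u^\infty g(v)e^{2\pi ivt}dv .$$
For $0\le\omega\le\omega_\epsilon+\delta$, set
$$X^*(\omega)=A^{-1}(\omega)\Big[Y(\omega)-\int b_\omega(t)y(t)\,dt\Big],\qquad b_\omega(t)=e^{2\pi i\omega t}\,\frac{\chi(t)\,\Gamma_{\omega_\epsilon+2\delta-\omega}(t)}{\Gamma(t)} .\tag{1.4}$$
For larger $\omega$, set $X^*(\omega)=0$. All estimators are extended to $\omega<0$ by complex conjugation.

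**Theorem 1.** *Let $\beta>\gamma$ and let $p>0$ satisfy (1.2).*

*(i) If $\gamma<1$ and H2$(p)$ holds, then*
$$\rho_\epsilon\sim\epsilon^2\Psi(\omega_\epsilon),\qquad\epsilon\to0 .$$
*The projection estimator $A^{-1}Y\mathbf 1\{|\omega|\le\omega_\epsilon+\omega_\epsilon^d\}$, with $1-\beta<d<1-\gamma$, is asymptotically minimax.*

*(ii) If $\gamma\ge1$ and H3$(p)$ holds, then*
$$\rho_\epsilon\sim\epsilon^2\Phi(\omega_\epsilon),\qquad\epsilon\to0,$$
*and the estimator (1.4) is asymptotically minimax. If also $\kappa'(\omega)=O(\kappa(\omega)/\omega)$ and $2p(\gamma-1)<\gamma$, then*
$$\rho_\epsilon\sim\epsilon^2\,\frac{R(\omega_\epsilon)}{\kappa(\omega_\epsilon)A^2(\omega_\epsilon)}\,N\Big(\frac{\kappa(\omega_\epsilon)}{2\pi}\Big)\sim\epsilon^2\Psi(\omega_\epsilon)\,\frac{N(\kappa(\omega_\epsilon)/2\pi)}{\|h\|^2}.\tag{1.5}$$

The inequality $2p(\gamma-1)<\gamma$ holds automatically if $\gamma\le2$ or $p\le1/2$.

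**Remark 1.** Whenever $\beta>\gamma$, the minimax risk among *convolution* estimators $X^*=KY$ is equivalent to $\epsilon^2\Psi(\omega_\epsilon)$. All estimators in Theorem 1 of [7] are of this type. For $\gamma>1$ we have $\Phi=o(\Psi)$, so under the conditions of (ii) no convolution estimator attains the minimax rate. Both claims are proved in Section 2.5.

In the next two examples $h(t)=(1+t^2)^{-\mu/2}$ with $\mu>1/2$, and $B(\omega)=\exp|\omega|^\beta$. Then H3$(p)$ holds for every $p\in(0,1)$, and
$$\Gamma(z)=(1-iz)^{-\mu},\qquad N(r)=\|h\|^2(1+r)^{1-2\mu}.$$

**Example 1.** For the Cauchy kernel, $A(\omega)=e^{-2\pi|\omega|}$, and $\beta>1$, we get
$$\rho_\epsilon\sim2^{1-2\mu}\,\epsilon^2\Psi(\omega_\epsilon).$$

**Example 2.** For the Gaussian kernel, $A(\omega)=e^{-\omega^2}$, and $\beta>2$, we get
$$\rho_\epsilon\sim\big(\pi^{-1}|\ln\epsilon|^{1/\beta}\big)^{1-2\mu}\,\epsilon^2\Psi(\omega_\epsilon).$$

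If $\mu>2$ and $R(\omega)=(1+\omega^2)^{-1}$, both examples satisfy every hypothesis of Theorem 1 in [7] and contradict its conclusion.

### 1.3 Main results. Light tails and equal exponents

For $\beta\le1$, condition (1.2) places no restriction on $p$. For $\beta>1$ we have the following converse.

**Theorem 2.** *Let $\beta>\max(\gamma,1)$ and $h(t)\le C\exp(-c|t|^p)$, where $p(\beta-1)>\beta-\gamma$.*

*(i) If $1/p+1/\beta<1$, then $\rho_\epsilon=0$ for every $\epsilon>0$.*

*(ii) If $\gamma<1$, then $\rho_\epsilon=o(\epsilon^2\Psi(\omega_\epsilon))$.*

*(iii) If $\gamma>1$ and H3$(p)$ holds, then $\rho_\epsilon/(\epsilon^2\Phi(\omega_\epsilon))\to\infty$.*

The weights $\exp\{-(1+t^2)^{p/2}\}$ therefore show that the bound on $p$ in Theorem 1 cannot be raised when $\gamma\ne1$. For $\gamma=1$ the bound is $p<1$, and at $p=1$ these weights no longer have an outer function.

**Example 3.** Assume A1, and let $h(t)=e^{-t^2}$ and $B(\omega)=\exp|\omega|^\beta$. Then $\rho_\epsilon\sim\epsilon^2\Psi(\omega_\epsilon)$ for $\beta<2$, while $\rho_\epsilon=0$ for $\beta>2$.

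**Theorem 3.** *Let $\beta=\gamma$ and $\lambda(\omega)/\kappa(\omega)\to b\in(0,\infty)$ as $\omega\to\infty$.*

*(i) Let $\gamma<1$ and let H2$(p)$ hold for some $p$. Let $\Omega_\epsilon$ be the largest root of*
$$b\,\epsilon^2\|h\|^2RB^2A^{-2}=(1+b)(2+b)\kappa .$$
*Then $\rho_\epsilon\sim(1+b)B^{-2}(\Omega_\epsilon)$, and the estimator $A^{-1}(1-B/B(\Omega_\epsilon))_+Y$ is asymptotically minimax.*

*(ii) Let $\gamma\ge1$ and $\liminf_{\omega\to\infty}\kappa(\omega)>0$. Let H3$(p)$ hold for some $p$, and let $h(t)\asymp(1+|t|)^{-\mu}$. Let $\Omega_\epsilon$ be the largest root of $\epsilon^2RB^2A^{-2}=\kappa^{2\mu}$. Then $\rho_\epsilon\asymp B^{-2}(\Omega_\epsilon)$.*

**Remark 2.** We do not treat equality in (1.2). Nor do we find the exact asymptotics in Theorem 2(ii), (iii), or the constant in Theorem 3(ii).

## 2 Proofs of Theorems

### 2.1 Preliminary estimates

Write $w=\omega_\epsilon$ and $\Lambda=B/A$, so that $\epsilon\Lambda(w)=1$. Put $\|z\|_R=\|R^{1/2}Z\|$ and $\|z\|_{1/R}=\|R^{-1/2}Z\|$. The variance of $\int z\zeta\,dt$ is $\|z\|_R^2$.

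We use the uniform convergence theorem and Potter's bounds for regularly varying functions [2]. In particular, for every $s'>\alpha/2$,
$$R(\omega)\le CR(\xi)(1+|\omega-\xi|)^{2s'},\qquad\omega,\xi\in\mathbb R.\tag{2.1}$$
By H1 and dominated convergence,
$$\operatorname{Var}Y(\omega)=\epsilon^2(|H|^2*R)(\omega)\sim\epsilon^2\|h\|^2R(\omega),\qquad\omega\to\infty.\tag{2.2}$$

Let $\delta\asymp w^d$ with $1-\beta<d<1$. Integrating $\lambda$ gives
$$\ln\frac{B(w\pm\delta)}{B(w)}=\pm w^{\beta-1+d+o(1)},\qquad\sup_{|\omega|\le w-\delta}\epsilon\Lambda(\omega)\le\exp(-w^{\beta-1+d+o(1)}).\tag{2.3}$$
If $d<d'<1-\gamma$, then $A$ and $R$ are asymptotically constant on $[w-w^{d'},w+w^{d'}]$. Hence, for $d<1-\gamma$,
$$\Psi(w\pm2\delta)\sim\Psi(w),\qquad w^{-C}\le A^2(w)\Psi(w)\le w^C.\tag{2.4}$$
Under A2, the substitution $v=\kappa(\Omega)(\Omega-\omega)$ and dominated convergence give
$$\Psi(\Omega)\sim\|h\|^2R(\Omega)A^{-2}(\Omega)/\kappa(\Omega).\tag{2.5}$$

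**Lemma 1.** *Let $\gamma\ge1$ and assume H3$(p)$. Let $p(\gamma-1)<\nu<\gamma$, $\kappa=\kappa(\Omega)$ and $U\sim\Omega^\nu/\kappa$. Then, as $\Omega\to\infty$,*
$$A^2(\Omega)\Phi(\Omega)\ge cR(\Omega)N(\kappa/\pi)/\kappa\ge\exp(-\Omega^\nu),\tag{2.6}$$
$$\int_0^{\Omega-U}A^{-2}d\omega=o(\Phi(\Omega)),\qquad\Phi(\Omega)\sim2R(\Omega)\int_0^UA^{-2}(\Omega-u)\sigma^2(u)\,du.\tag{2.7}$$
*Moreover, $\Phi(\Omega+O(\Omega^d))\sim\Phi(\Omega)$ for $d<1-\gamma$. Under the additional conditions in Theorem 1(ii),*
$$\Phi(\Omega)\sim R(\Omega)A^{-2}(\Omega)N(\kappa/2\pi)/\kappa .$$

*Proof.* By Fubini's theorem,
$$\int_0^\infty e^{-2\kappa u}\sigma^2(u)\,du=\frac{N(\kappa/2\pi)}{2\kappa}.\tag{2.8}$$
The Poisson formula and H3$(p)$ give $N(r)\ge\|h\|^2\exp\{-C(1+r^p)\}$. Hence, for every $\nu'\in(p(\gamma-1),\nu)$, the quantity (2.8) eventually exceeds $\exp(-\Omega^{\nu'})$, and the range $u>U$ contributes negligibly to it. The same holds with $2\kappa$ in place of $\kappa$.

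Since $U=o(\Omega)$, for $0\le u\le U$ we have $R(\Omega-u)\sim R(\Omega)$ and
$$e^{-4\kappa u}\le A^2(\Omega)A^{-2}(\Omega-u)\le e^{-\kappa u}.$$
The left inequality proves (2.6), also with $\nu'$ in place of $\nu$. The right inequality at $u=U$, together with the eventual monotonicity of $A$, then proves (2.7).

A shift of $\Omega$ by $O(\Omega^d)$ changes the last integrand in (2.7) by a uniform factor $1+o(1)$. This proves the next claim.

Finally, suppose that $\kappa'=O(\kappa/\omega)$. For $u\le U$,
$$\ln\frac{A(\Omega-u)}{A(\Omega)}=\kappa u+O\Big(\frac{\kappa U^2}{\Omega}\Big),\qquad\frac{\kappa U^2}{\Omega}=\Omega^{2\nu-\gamma+o(1)}.$$
If $2p(\gamma-1)<\gamma$, we can take $\nu<\gamma/2$ and apply (2.7) and (2.8). ∎

The next lemma shows that smooth multipliers almost preserve the two weighted norms at high frequencies.

**Lemma 2.** *Let $|q|\le1$. Suppose that either (a) $q$ has $n>\alpha/2$ bounded derivatives, or (b) $q\in\mathcal H^s$. For every $\eta>0$ there is $\Omega_0$ such that, for all $z$ with spectrum in $[\Omega_0,\infty)$ or in $(-\infty,-\Omega_0]$,*
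$$\|2\operatorname{Re}(qz)\|_{1/R}^2\le2(1+\eta)\|z\|_{1/R}^2 .$$
*In case (a) we also have $\|qz\|_R\le(1+\eta)\|z\|_R$, and $\Omega_0$ depends on $q$ only through the bounds on its derivatives.*

*Proof.* Let $\varrho=R^{\pm1/2}$ and use the norm $\|\varrho Z\|$.

First let $q$ be any bounded function with spectrum in $[-W,W]$, $W\ge1$. Divide the frequency axis into intervals of length $W$. Let $P_i$ be the corresponding spectral projections, and let $\varrho_i$ be the values of $\varrho$ at the midpoints. Then $P_iqP_j=0$ for $|i-j|>1$. By (2.1), multiplication by $q$ therefore has norm at most $CW^{s'}\|q\|_\infty$. Moreover,
$$\sum_{i,j}\frac{\varrho_i}{\varrho_j}P_iqP_j-q=\sum_{|i-j|=1}\Big(\frac{\varrho_i}{\varrho_j}-1\Big)P_iqP_j .$$
As $|i|\to\infty$, we have $\varrho/\varrho_i\to1$ uniformly on the $i$th interval and its neighbours. So on the functions $z$ of the lemma, the norm is at most $(1+o(1))\|q\|_\infty$ as $\Omega_0\to\infty$. If $\Omega_0>W$, the spectra of $qz$ and $\overline{qz}$ are disjoint. This proves both inequalities for band-limited multipliers.

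In general, let $q^W=q*\varphi_W$, where $\varphi$ is a Schwartz function whose transform is supported in $[-1,1]$ and equals one near zero. Then $q^W\to q$ uniformly as $W\to\infty$. It remains to show that the norm of multiplication by $q-q^W$ tends to zero.

In case (a), $\|q^{2W}-q^W\|_\infty\le CW^{-n}$. Summing over dyadic bands with $\alpha/2<s'<n$ bounds the norm by $CW^{s'-n}$.

In case (b), we have
$$\int R(\xi)(1+|\omega-\xi|)^{-2s}d\xi\le CR(\omega).$$
On $|\xi|\ge|\omega|/2$ this follows from Potter's bounds and $2s>1$. The remaining part is at most $|\omega|^{-2s+(1-\alpha)_++o(1)}=o(R(\omega))$. The Cauchy–Schwarz inequality in the convolution of Fourier transforms now gives $\|q_1z\|_{1/R}\le C\|q_1\|_{\mathcal H^s}\|z\|_{1/R}$ for all $q_1\in\mathcal H^s$. Apply this to $q_1=q-q^W$. ∎

Finally, under H3$(p)$ the derivatives of $\arg\Gamma$ of orders $1,\dots,n$ are bounded. To see this, recall that $\arg\Gamma$ is the conjugate function of $\ln h$. Split the kernel $1/(\pi t)$ by a smooth even cut-off into a compactly supported part $l_0$ and a smooth part $l_1$. The $j$th derivative equals
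$$\int l_0(v)\big[(\ln h)^{(j)}(t-v)-(\ln h)^{(j)}(t)\big]dv+\int l_1^{(j)}(v)\big[\ln h(t-v)-\ln h(t)\big]dv .$$
Both terms are bounded, since $l_0(v)=O(1/|v|)$, $l_1^{(j)}(v)=O((1+|v|)^{-2})$ and $p<1$. Consequently,
$$|\Gamma^{(j)}|\le Ch,\qquad|(h/\Gamma)^{(j)}|\le C,\qquad j\le n.\tag{2.9}$$

### 2.2 Proof of Theorem 1. Lower bound

Call a function $m$ *admissible* if $q=m/h$ satisfies the hypotheses of Lemma 2. Given $m$, $\eta>0$ and $\Omega_0$ as in that lemma, put
$$S(\Omega)=2\int_{\Omega_0}^\Omega R(\xi)\int A^{-2}(\omega)|M(\omega-\xi)|^2\,d\omega\,d\xi .$$
Define $S_B(\Omega)$ in the same way, with $\Lambda^2$ in place of $A^{-2}$.

**Lemma 3.** *If $S_B(\Omega)<\infty$, then*
$$\rho_\epsilon\ge\frac{\epsilon^2S(\Omega)}{1+\eta+\pi^2\epsilon^2S_B(\Omega)}.$$

*Proof.* Let $\mathcal G$ consist of the complex functions $z$ with spectrum in $[\Omega_0,\Omega]$, regarded as a real Hilbert space with norm $\|z\|_{1/R}$. Define $x=Tz$ by $a*x=2\operatorname{Re}(mz)$, and let $BT$ denote the map $z\mapsto BX$.

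If $\{z_j\}$ is a complex orthonormal basis of $\mathcal G$, then $\{z_j,iz_j\}$ is a real one. Parseval's identity gives
$$\sum_j|(M*Z_j)(\omega)|^2=\int_{\Omega_0}^\Omega R(\xi)|M(\omega-\xi)|^2d\xi .$$
By the parallelogram law, the Hilbert–Schmidt norms are
$$\|T\|_{HS}^2=2S,\qquad\|BT\|_{HS}^2=2S_B.\tag{2.10}$$

Let $\{e_j\}$ be an orthonormal eigenbasis of $(BT)^*BT$, and put $l=(2S_B)^{-1/2}$. The vectors $BTe_j$ are orthogonal. Hence $x=\sum_{j\le J}\vartheta_jTe_j$ belongs to $Q$ whenever all $|\vartheta_j|\le l$. Give the $\vartheta_j$ independent prior densities $l^{-1}\cos^2(\pi\vartheta/2l)$ on $[-l,l]$. Each has Fisher information $\pi^2/l^2$.

The observation $y$ is a function of $f/h+\epsilon\zeta$. In this Gaussian shift model the information in the direction $z$ is
$$\epsilon^{-2}\|2\operatorname{Re}(qz)\|_{1/R}^2\le2(1+\eta)\epsilon^{-2}\|z\|_{1/R}^2,$$
by Lemma 2. The van Trees inequality [10, 17] states that the Bayes error matrix is at least the inverse of the sum of the information matrices of the data and the prior. The Bayes estimator of $x$ is the image of the posterior mean of $\vartheta$. Therefore
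$$\rho_\epsilon\ge\frac{\sum_{j\le J}\|Te_j\|^2}{2(1+\eta)\epsilon^{-2}+2\pi^2S_B}.$$
Let $J\to\infty$ and use (2.10). ∎

**Lemma 4.** *Let $\eta\in(0,1)$.*

*(a) Assume H2$(p)$. Let $p_1>\max(p,1)$ and $0<\ell-1<1/(p_1-1)$. There is an admissible $m$ with*
$$\|m\|^2\ge(1-\eta)\|h\|^2,\qquad|M(u)|\le C\exp(-c|u|^\ell).$$

*(b) Assume H3$(p)$. There is an admissible $m$ with spectrum in some interval $[-W,0]$ and*
$$(1-\eta)\sigma^2(u)\le\int_{-u}^0|M|^2d\omega\le\sigma^2(u),\qquad u>0 .$$

*Proof.* (a) Since $1/\ell+1/p_1>1$, there is by [9, Ch. IV] a nonzero function $\varphi$ whose derivatives of all orders $j\ge0$ are $O(e^{-c|t|^{p_1}})$ and whose transform is $O(e^{-c|u|^\ell})$. After modulation and normalization we may assume $\int\varphi=1$.

Choose a continuous compactly supported $h_0$ with $0\le h_0\le h$ and $\|h_0\|^2>(1-\eta)\|h\|^2$. Put $m=\varphi_W*h_0$. As $W\to\infty$, we have $m/h\to h_0/h$ uniformly. On compact sets this is clear. Outside a large compact set it follows from $|m(t)|\le C\exp(-c|Wt|^{p_1})$ and H2$(p)$. Fix a large $W$ and multiply $m$ by a constant close to one, so that $|m|\le h$.

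It remains to check that $m/h\in\mathcal H^s$. Take a smooth partition of unity $\pi_j(t)=\pi_0(t-j)$, $j\in\mathbb Z$, with $\pi_0$ compactly supported. Let $\mu_j$ be the minimum of $h$ on the support of $\pi_j$. Let $\Theta$ be a smooth function that vanishes for $v\le1/2$ and equals $1/v$ for $v\ge1$. Then
$$\pi_j\,m/h=\pi_j\,m\,\mu_j^{-1}\,\Theta(h/\mu_j).$$
For real $z$, the composition inequality [16, Ch. 5] gives
$$\|\Theta(z)\|_{\mathcal H^s}\le C(1+\|z\|_\infty)^{\lceil s\rceil}\|z\|_{\mathcal H^s}.$$
Hence $\|\pi_jm/h\|_{\mathcal H^s}\le C\mu_j^{-C}\exp(-c|j|^{p_1})$. This is summable by H2$(p)$.

(b) Let $k$ be a density as in Section 1.2, with some $\theta\in(p,1)$, and put $m=k_W*\Gamma$. By (2.9) and H3$(p)$,
$$|\Gamma(t-v)-\Gamma(t)|\le C|v|e^{C|v|^p}h(t).$$
Therefore $|m-\Gamma|\le Ch/W$. Likewise $|m^{(j)}|\le Ch$ for $j\le n$, so $m/h$ has $n$ bounded derivatives.

We have $M(\omega)=K(\omega/W)g(-\omega)$, where $|K|\le1$ and $K(0)=1$. Choose $u_0$ with $\sigma^2(u_0)\ge(1-\eta/2)\|h\|^2$. For large $W$, the factor $|K(\omega/W)|$ is arbitrarily close to one on $[-u_0,0]$. Division of $m$ by $1+C/W$ completes the construction. ∎

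*The case $\gamma<1$.* Condition (1.2) gives $(\beta-1)_+(p-1)_+<1-\gamma$. We can therefore choose $\beta_1>\max(\beta,1)$, $p_1>\max(p,1)$, $d$ and $\ell$ such that
$$(1-\beta)_+<d<1-\gamma,\qquad\frac{\beta_1-1}{d}<\ell-1<\frac1{p_1-1}.$$
Take $m$ from Lemma 4(a), and put $\delta=w^d$, $\Omega=w-2\delta$.

For fixed $u$ we have $A(\xi+u)/A(\xi)\to1$ as $\xi\to\infty$. Fatou's lemma, the divergence of $\Psi$ and (2.4) give
$$S(\Omega)\ge(1-\eta-o(1))\Psi(w).$$

By (2.3), the frequencies $|\omega|\le w-\delta$ contribute $o(1)$ to $\epsilon^2S_B(\Omega)$. For the other frequencies and $\xi\in[\Omega_0,\Omega]$, put $u=|\omega-\xi|$. Then $u\ge\max(\delta,|\omega|-w)$. Hence, uniformly,
$$\ln(\epsilon\Lambda(\omega))\le Cu(w+u)^{\beta_1-1}\le Cu^{1+(\beta_1-1)/d}=o(u^\ell).$$
These frequencies contribute at most $Cw\int_\delta^\infty e^{-cu^\ell}du=o(1)$. Lemma 3 gives the lower bound in (i) after letting $\epsilon\to0$ and then $\eta\to0$.

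*The case $\gamma\ge1$.* Take $m$ from Lemma 4(b) and $\Omega_0>W$. Interchanging the integrals and using (2.7), we obtain, as $\Omega\to\infty$,
$$S(\Omega)\ge(1-\eta-o(1))\Phi(\Omega),\qquad S_B(\Omega)\le2\int_0^\Omega\Lambda^2(\omega)\,\sigma^2(\Omega-\omega)\max_{[\omega,\Omega]}R\;d\omega.\tag{2.11}$$
Put $\Omega=w-w^d$ with $1-\beta<d<1-\gamma$. Then $\epsilon^2S_B(\Omega)\to0$ by (2.3), and $\Phi(\Omega)\sim\Phi(w)$ by Lemma 1. Lemma 3 gives the lower bound in (ii). ∎

### 2.3 Proof of Theorem 2

In (i) and (ii) we have $p>1$. Put $p'=p/(p-1)$. We remove noise by polynomial extrapolation from higher frequencies.

For $\Delta\ge1$ and an integer $J$, take the nodes $v_j=\Delta(1+j/J)$, $0\le j<J$. Let $c_j=\prod_{i\ne j}v_i/(v_i-v_j)$ be the Lagrange weights for the point $0$. Then
$$\sum_j|c_j|\le(2J)^{J-1}\sum_j\frac1{j!\,(J-1-j)!}\le(4e)^J .$$
The remainder formula for interpolation of $v\mapsto e^{2\pi ivt}$ gives
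$$\Big|1-\sum_jc_je^{2\pi iv_jt}\Big|\le\frac{(4\pi\Delta|t|)^J}{J!}.$$
The product of this function with $h$ has $L_2$-norm at most $C(C\Delta J^{1/p-1})^J$. This is at most $Ce^{-J}$ if $J\ge C_1\Delta^{p'}$ for a large constant $C_1$.

For such $J$, define
$$\tilde F(\omega)=Y(\omega)-\sum_jc_jY(\omega+v_j).$$
Uniformly in $x\in Q$ and $\omega_0\ge0$,
$$\operatorname{Var}\tilde F(\omega)\le C\epsilon^2e^{-2J},\qquad\int_{\omega_0}^\infty|E\tilde F-F|^2d\omega\le(4e)^{2J}\sup_{\omega\ge\omega_0+\Delta}\Lambda^{-2}(\omega).\tag{2.12}$$

(i) Here $p'<\beta$. Fix $\epsilon$, choose $\max(p',\gamma)<\nu<\beta$, and put $J=\lceil\Delta^\nu\rceil$. Estimate $X$ by $A^{-1}\tilde F$ on $[0,\Delta]$ and by zero beyond $\Delta$. By (2.12), the maximal risk is at most
$$\exp(\Delta^{\gamma+o(1)})\big[\epsilon^2e^{-2J}+(4e)^{2J}\exp(-\Delta^{\beta+o(1)})\big].$$
This tends to zero as $\Delta\to\infty$.

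For the remaining parts, the hypothesis allows us to put $\Delta=w^d$ with
$$1-\gamma<d<\min\{1,(p-1)(\beta-1)\},$$
provided $\gamma>0$. Then $\kappa(w)\Delta\to\infty$.

(ii) The case $\gamma=0$ is contained in (i), so let $0<\gamma<1$. Take $J=\lceil C_1\Delta^{p'}\rceil$. Estimate $X$ by $A^{-1}Y$ on $[0,w-\Delta/3]$, by $A^{-1}\tilde F$ on $(w-\Delta/3,w+\Delta/3]$, and by zero beyond. By (2.2) and (2.12), the maximal risk is at most
$$C\epsilon^2\Psi(w-\Delta/3)+C\epsilon^2\Delta A^{-2}(w+\Delta/3)e^{-2J}+C(4e)^{2J}B^{-2}(w+\Delta/3).$$
Each term is $o(\epsilon^2\Psi(w))$. For the first, use (2.5) and $\kappa(w)\Delta\to\infty$. For the second, use (2.4) and $\kappa(w)\Delta+\ln w=o(J)$. For the third, use (2.3), (2.4) and $dp'<\beta-1+d$.

(iii) Any Cauchy law of scale $r$ puts at least half of its mass outside $[-r,r]$. The Poisson integral of $\ln h$ at height $r$ is therefore at most $C-cr^p$. In the formula for $N$, apply this bound to one half of the exponent and Jensen's inequality to the other half. This gives $N(r)\le C\|h\|_{L_1}e^{-cr^p}$.

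Take $r=w^{\beta-1}$. Since $\beta-1+d<p(\beta-1)$, for $u\le2\Delta$ we get
$$\sigma^2(u)\le e^{4\pi ru}N(r)\le C\exp(-cw^{p(\beta-1)}).$$

Now use (2.11) with $\Omega=w+\Delta$. By (2.3), the range $\omega\le w-\Delta$ contributes $o(1)$ to $\epsilon^2S_B$. The remaining range contributes at most
$$C\exp\big(w^{\beta-1+d+o(1)}-cw^{p(\beta-1)}\big)=o(1).$$
Lemma 3 gives $\rho_\epsilon\ge c\epsilon^2\Phi(w+\Delta)$. Finally, $\Phi(w+\Delta)/\Phi(w)\to\infty$ by (2.7), because $\kappa(w)\Delta\to\infty$. ∎

### 2.4 Proof of Theorem 3. Lower bound

Write $\Omega=\Omega_\epsilon$, $\kappa=\kappa(\Omega)$ and $v=\kappa(\Omega-\xi)$.

(i) Here $\kappa\to0$. For bounded $v$,
$$A(\xi)\sim A(\Omega)e^{v},\qquad B(\xi)\sim B(\Omega)e^{-bv}.$$
With $c_b=2(1+b)(2+b)/b$, the definition of $\Omega$ reads
$$2\epsilon^2\|h\|^2R(\Omega)A^{-2}(\Omega)/\kappa=c_bB^{-2}(\Omega).\tag{2.13}$$

Fix $L>0$ and take $m$ from Lemma 4(a). Use the space $\mathcal G$ and the operator $T$ from Lemma 3, now with spectrum in $[\Omega-L/\kappa,\Omega]$. Let $\Sigma$ be multiplication of $Z(\xi)$ by $\frac12\epsilon^2(e^{bv}-1)$. Take the Gaussian prior $x=T\Sigma^{1/2}\vartheta$, where $\vartheta$ has independent standard normal coordinates in $\mathcal G$.

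Since $\beta=\gamma<1$, we have $\Lambda(\xi+u)\le C\Lambda(\xi)e^{C|u|}$. The computation of (2.10) and dominated convergence give
$$\limsup_{\epsilon\to0}E\|BX\|^2\le c_b\int_0^Le^{-2(1+b)v}(e^{bv}-1)\,dv<1 ,$$
because the same expression with $L=\infty$ equals one. Young's inequality gives $\|\Lambda(M*Z)\|\le C\|\Lambda Z\|$. Hence
$$\|BT\Sigma^{1/2}\|_{\rm op}^2\le C\epsilon^2R(\Omega)\Lambda^2(\Omega)=O(\kappa).$$
The variance of the Gaussian quadratic form $\|BX\|^2$ is at most $2\|BT\Sigma^{1/2}\|_{\rm op}^2E\|BX\|^2$, so it tends to zero. It follows that
$$E\big[(1+\|BX\|)^2;\,x\notin Q\big]\to0.\tag{2.14}$$

Let $P$ be the spectral projection onto $|\omega|\ge\Omega-2L/\kappa$. By Lemma 2, the information operator for $\vartheta$ is at most $(2+o(1))\epsilon^{-2}\Sigma$. The posterior covariance of $\Sigma^{1/2}\vartheta$ is therefore at least multiplication by $(\frac12-o(1))\epsilon^2(1-e^{-bv})$. Computing as in (2.10), and using Fatou's lemma and (2.13), we find that the Bayes risk for $Px$ is at least
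$$(1-\eta-o(1))\,c_bB^{-2}(\Omega)\int_0^Le^{-2v}(1-e^{-bv})\,dv.\tag{2.15}$$

We have $\|Px\|\le r_\epsilon\|BX\|$ with $r_\epsilon=O(B^{-1}(\Omega))$. Projecting an estimator of $Px$ onto the ball of radius $r_\epsilon$ does not increase its loss on $Q$. After this projection, the event $x\notin Q$ contributes $o(r_\epsilon^2)$ to its integrated risk, by (2.14). Thus (2.15) is also a lower bound for $\rho_\epsilon$. Let $\eta\to0$ and $L\to\infty$, and note that
$$c_b\int_0^\infty e^{-2v}(1-e^{-bv})\,dv=1+b .$$

(ii) The Poisson formula gives $N(r)\asymp(1+r)^{1-2\mu}$. By (2.6) and (2.11),
$$\epsilon^2S(\Omega)\ge c\epsilon^2R(\Omega)A^{-2}(\Omega)\kappa^{-2\mu}=cB^{-2}(\Omega).$$
With $U$ as in Lemma 1, we have $\Lambda^2(\Omega-u)\le\Lambda^2(\Omega)e^{-2\kappa u}$ for $u\le U$. The range $u>U$ in (2.11) is negligible. Hence, by (2.8),
$$\epsilon^2S_B(\Omega)\le C\epsilon^2R(\Omega)\Lambda^2(\Omega)\kappa^{-2\mu}=C.$$
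Lemma 3 gives the lower bound. ∎

### 2.5 Proof of Theorem 1. Upper bound

Let $\beta>\gamma$ and $\delta=w^d$ with $1-\beta<d<1-\gamma$. The maximal risk of a convolution estimator $X^*=KY$ is
$$\operatorname*{ess\,sup}_\omega|1-AK|^2B^{-2}+\epsilon^2\int|K|^2\,(|H|^2*R)\,d\omega.\tag{2.16}$$
For the projection estimator, (2.2)–(2.4) show that this equals
$$B^{-2}(w+\delta)+(1+o(1))\epsilon^2\Psi(w+\delta)\sim\epsilon^2\Psi(w).$$
This completes the proof of (i).

Conversely, suppose that (2.16) is at most $\epsilon^2\Psi(w)$. By (2.3) and (2.4), $AK\to1$ uniformly on $|\omega|\le w-\delta$. The variance term is then at least $(1-o(1))\epsilon^2\Psi(w)$. This proves the first claim of Remark 1. The second follows from (2.5) and (2.7), since $\kappa\to\infty$ and $\sigma(0+)=0$.

Estimates (2.3) and (2.4) also show that the root of $\epsilon^2\Psi=B^{-2}$, which defines the cut-off in [7], lies within $\delta$ of $w$. So the risk asserted there is indeed equivalent to $\epsilon^2\Psi(w)$.

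We turn to (ii), with the parameters (1.3). Put $\Omega=w+2\delta$. Note that $\delta\le1$ and $\nu_1>p(\gamma-1)$.

*The function $\chi$.* We have $0\le\chi\le1$. The spectrum of $\chi$ lies in $[-\delta,\delta]$, and its derivatives are bounded uniformly in $\epsilon$. With the constant $C$ of H3$(p)$, put
$$D=\int k_\delta(v)e^{C(1+|v|^p)}dv .$$
Maximizing $C|t/\delta|^p-|t|^\theta/2$ over $t$ and using (1.3), we get
$$\ln D=O(\delta^{-p\theta/(\theta-p)})=o(w^{\nu_1}).$$
Since $\mathbf 1_{\{h>\tau\}}\le h/\tau$, condition H3$(p)$ gives
$$\chi\le Dh/\tau.\tag{2.17}$$
It also gives
$$h(t)(1-\chi(t))\le\int k_\delta(v)e^{C(1+|v|^p)}\,\big(h\mathbf 1_{\{h\le\tau\}}\big)(t-v)\,dv .$$
By Young's inequality,
$$\|h(1-\chi)\|^2\le D^2\tau^{2-p_0}\int h^{p_0}dt\le\exp(-cw^{\nu_1}).\tag{2.18}$$

*The bias.* The function $e^{2\pi i\delta t}\chi$ belongs to the Hardy space $H^2$ of the upper half-plane. Its quotient by the outer function $\Gamma$ is bounded on $\mathbb R$, by (2.17). By Smirnov's maximum principle [8], the quotient belongs to $H^\infty$. Also $e^{-2\pi iut}\Gamma_u\in H^2$.

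It follows that $b_\omega$ is a superposition of the exponentials $e^{2\pi i\xi t}$ with $\xi\ge w+\delta$. Moreover, $\|b_\omega\|\le D\|h\|/\tau$. For $x\in Q$ we therefore have
$$\Big|\int b_\omega f\,dt\Big|\le D\tau^{-1}\|h\|\,\Lambda^{-1}(w+\delta).$$
Including the frequencies above $w+\delta$, the integrated squared bias is at most
$$Cw(1+D^2\tau^{-2})B^{-2}(w+\delta)\le\epsilon^2A^{-2}(w)\exp\big(Cw^{\nu_1}-w^{\beta-1+d+o(1)}\big).$$
By (1.3) and (2.6), this is $o(\epsilon^2\Phi(w))$.

*The variance.* Put $u=\Omega-\omega$ and $q=\chi h/\Gamma$. The variance of $A(\omega)X^*(\omega)$ is $\epsilon^2\|h(e^{2\pi i\omega t}-b_\omega)\|_R^2$, and
$$h(e^{2\pi i\omega t}-b_\omega)=q\,e^{2\pi i\omega t}(\Gamma-\Gamma_u)+e^{2\pi i\omega t}h(1-\chi).\tag{2.19}$$
By (2.18) and (2.6), the second term contributes $o(\epsilon^2\Phi(w))$ to the integrated variance.

The function $e^{2\pi i\omega t}(\Gamma-\Gamma_u)$ has $L_2$-norm $\sigma(u)$ and spectrum in $[-\Omega,-\omega]$. By (2.9), Lemma 2(a) applies to $q$ uniformly in $\epsilon$. Thus, for $u\le U$, the first term in (2.19) has squared $\|\cdot\|_R$-norm at most $(1+o(1))R(\omega)\sigma^2(u)$. For $u>U$ this norm is bounded, and that range is negligible by (2.7).

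By Minkowski's inequality and Lemma 1, the integrated variance is at most
$$(1+o(1))\epsilon^2\Phi(\Omega)\sim\epsilon^2\Phi(w).$$
This proves the upper bound in (ii). Formula (1.5) follows from Lemma 1 and (2.5). ∎

### 2.6 Proof of Theorem 3. Upper bound

Again write $\Omega=\Omega_\epsilon$ and $\kappa=\kappa(\Omega)$.

(i) The bias term in (2.16) is $B^{-2}(\Omega)$. By (2.2), (2.13) and the substitution used for (2.5), the variance term is equivalent to
$$c_bB^{-2}(\Omega)\int_0^\infty e^{-2v}(1-e^{-bv})^2dv=bB^{-2}(\Omega).$$

(ii) Fix an integer $J>\max(\mu,n)$. For $0\le\omega\le\Omega$, put $\Delta=2(\Omega-\omega)+1/\kappa$ and
$$X^*(\omega)=A^{-1}(\omega)\sum_{j=0}^J(-1)^j\binom Jj\,Y(\omega+j\Delta).$$
Put $X^*(\omega)=0$ for $\omega>\Omega$.

For $j\ge1$, the map $\omega\mapsto\omega+j\Delta$ has slope $1-2j$ and takes values in $[\Omega,\infty)$. The integrated squared bias is therefore at most $CB^{-2}(\Omega)$.

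Let $h_\Delta=h(1-e^{2\pi i\Delta t})^J$. By (2.1), the variance of $A(\omega)X^*(\omega)$ is at most $C\epsilon^2R(\omega)\|h_\Delta\|_{\mathcal H^n}^2$. For $j\le n$, condition H3$(p)$ gives
$$|h_\Delta^{(j)}(t)|\le C(1+\Delta)^n\,h(t)\min\{1,\Delta(1+|t|)\}^J .$$
Hence $\|h_\Delta\|_{\mathcal H^n}^2\le C\Delta^{2\mu-1}(1+\Delta)^{2n}$.

Now use $A^{-2}(\Omega-u)\le A^{-2}(\Omega)e^{-\kappa u}$ for $u\le U$, as in Lemma 1. The range $u>U$ is negligible, and $\kappa\ge c$. The integrated variance is thus at most
$$C\epsilon^2R(\Omega)A^{-2}(\Omega)\kappa^{-2\mu}=CB^{-2}(\Omega).\qquad∎$$
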